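# A short convergence proof for the majorize-minimize line search for barrier functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chouzenoux, Moussaoui and Idier introduced a line search for barrier criteria that minimizes a fixed number of successive log-quadratic majorants. They assumed a bounded level set, a Lipschitz gradient around it, and uniform curvature bounds on the majorants at their tangency points. They obtained the Armijo and Zoutendijk conditions, and $\liminf\|\nabla F(x_k)\|=0$ for a family of sign-corrected conjugate gradient methods. The family contains the Polak-Ribière-Polyak and Liu-Storey methods and, under strong convexity, the Hestenes-Stiefel method. This note gives a short, self-contained proof under the same assumptions. The curvature bounds extend from the tangency point to the whole level set, so the majorants can be handled like quadratics. The argument also covers the sign-corrected PRP+ and Fletcher-Reeves methods, and the sign-corrected Dai-Yuan method whenever it is defined.

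## 1. Problem statement

Consider the minimization of a differentiable criterion

$$F(x)=P(x)+\mu B(x)\quad\text{on}\quad \mathcal C=\{x\in\mathbb R^n \mid [Ax]_i+\theta_i>0\ \ \forall i\},$$

where the barrier term makes $F$ tend to $+\infty$ at every boundary point of $\mathcal C$. A criterion without a barrier corresponds to $\mathcal C=\mathbb R^n$. Starting from $x_0\in\mathcal C$, a descent method sets $x_{k+1}=x_k+\alpha_kd_k$, where $g_k=\nabla F(x_k)$ and $g_k^Td_k\le0$.

**Assumption 1.1.** *The level set $\mathcal L_0=\{x\in\mathcal C\mid F(x)\le F(x_0)\}$ is bounded, and for some $L>0$,*

$$\|\nabla F(x)-\nabla F(x')\|\le L\|x-x'\|,\qquad\forall x,x'\in\mathcal L_0 .$$

Because of the barrier, $\mathcal L_0$ is then a compact subset of the open set $\mathcal C$. We write $R$ for its diameter, $\rho\in(0,+\infty]$ for its distance to $\partial\mathcal C$, and $G$ for the maximum of $\|\nabla F\|$ on it.

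### 1.1. Earlier convergence proofs

Chen and Sun [2] studied a two-parameter family of conjugate gradient methods with a closed-form step size. Labat and Idier [10] treated any fixed number $J$ of majorize-minimize (MM) subiterations with quadratic majorants. Since no parabola lies above a barrier, Chouzenoux, Moussaoui and Idier [4] added a logarithmic term to the majorant (see also [5]). Their main theorem [4, Th. 3.6] extends the result of [10] to this setting. Its proof has the following stages:

- The minimizer of the majorant is computed and bracketed, which gives a lower bound on the first substep [4, Sec. 2.2, Lem. 3.5, Th. 3.1].
- A logarithmic inequality gives the Armijo condition for $J=1$ [4, Lem. 3.7, Prop. 3.1].
- The last substep is compared with the first, from above by a recursion and from below by a concave minorant [4, Props. 3.2, 3.3].
- The Armijo and Zoutendijk conditions follow for all $J$ [4, Lem. 3.8, Th. 3.2], and the conjugate gradient argument is imported from [10].

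### 1.2. A shorter route

The simplification comes from Lemma 3.1 below. On $\mathcal L_0$, the distance to the pole of the majorant varies by at most a factor $1+R/\rho$, so its curvature varies by at most the square of that factor. As a result, the formula for the minimizer, its bracketing, the logarithmic inequality and the concave minorant are all unnecessary. No lower bound on the final step is used. The conjugate gradient part is proved here too: if convergence failed, the directions would both tend to infinity and remain bounded.

The other ingredients have known sources.

- The positivity of $\rho$ is used in [4, Lem. 3.6, Prop. 4.3].
- The confinement of MM steps to a level set is a form of the capture property [9].
- The recursion bounding the step length is a normalized form of those in [10, Lem. 3.4] and [4, Prop. 3.2]. For quadratic majorants, estimates close to Lemma 3.2 appear in [3, Lems. 2–4].
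- Lemma 3.3 adapts the argument on consecutive directions of Dai et al. [6, Th. 2.3].
- The idea that short steps give small conjugacy coefficients, hence bounded directions, goes back to Powell [11]. It underlies Property (∗) of Gilbert and Nocedal [8].

These references are given for credit only, and no proof below invokes them.

Section 2 recalls the line search. Section 3 contains the analysis, with the main theorem as Theorem 3.2.

## 2. Line search strategy

### 2.1. The majorant function

Fix $k$ with $d_k\neq0$, and omit this index. The function $f(\alpha)=F(x+\alpha d)$ is defined on $[0,\bar\alpha)$, where $\bar\alpha=\sup\{\alpha\mid x+\alpha d\in\mathcal C\}$. At a point $\alpha^j$ of this interval, the method of [4] uses

$$h^j(\alpha)=f(\alpha^j)+(\alpha-\alpha^j)\dot f(\alpha^j)+\frac{m^j}{2}(\alpha-\alpha^j)^2+\gamma^j\Big[(\bar\alpha-\alpha^j)\log\frac{\bar\alpha-\alpha^j}{\bar\alpha-\alpha}-\alpha+\alpha^j\Big],$$

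with $m^j,\gamma^j\ge0$. When $\bar\alpha=+\infty$, all terms containing $\gamma^j$ are omitted. The functions $h^j$ and $f$ have the same value and slope at $\alpha^j$.

**Assumption 2.1.** *There are constants $0<\nu_1\le\nu_2$ such that, for all $k$ and $j$, we have $h^j\ge f$ on $[0,\bar\alpha)$ and*

$$\nu_1\|d\|^2\le m^j+\frac{\gamma^j}{\bar\alpha-\alpha^j}\le\nu_2\|d\|^2. \tag{2.1}$$

These are conditions (2.2) and (2.4) of [4]. Section 4 of that paper constructs such majorants for logarithmic barriers.

Differentiating twice gives

$$\ddot h^j(\alpha)=m^j+\frac{\gamma^j}{\bar\alpha-\alpha^j}\left(\frac{\bar\alpha-\alpha^j}{\bar\alpha-\alpha}\right)^2>0. \tag{2.2}$$

Moreover, $h^j(\alpha)\to+\infty$ as $\alpha\to\bar\alpha$. This follows from $h^j\ge f$ if $\bar\alpha$ is finite, and from $m^j>0$ otherwise. Hence $h^j$ has a unique minimizer on $[0,\bar\alpha)$.

### 2.2. Optimization algorithm

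For a fixed integer $J\ge1$, the step size is defined by

$$\alpha^0=0,\qquad \alpha^{j+1}=\operatorname*{argmin}_{[0,\bar\alpha)}h^j\quad(0\le j<J),\qquad \alpha_k=\alpha^J. \tag{2.3}$$

We shall see that $\dot h^j(\alpha^{j+1})=0$, so this is the step computed in closed form in [4].

If $d_k=0$, we set $\alpha_k=0$. If $d_k\ne0$ and $g_k^Td_k=0$, then (2.3) also gives $\alpha_k=0$. The algorithm stops when it reaches a stationary point, so we suppose that $g_k\ne0$ for all $k$.

## 3. Convergence analysis

Throughout this section, Assumptions 1.1 and 2.1 hold and $\alpha_k$ is given by (2.3). Let

$$s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k,\qquad \sigma_k=-\frac{g_k^Td_k}{\|d_k\|}\ge0,$$

with $\sigma_k=0$ if $d_k=0$. We use the constants

$$\kappa=1+R/\rho,\qquad a=\nu_1/\kappa^2,\qquad b=\nu_2\kappa^2 .$$

### 3.1. Properties of the step size

Multiplying the variable $\alpha$ by $\|d\|$ replaces $(m^j,\gamma^j)$ by $(m^j/\|d\|^2,\gamma^j/\|d\|)$. It changes neither the points visited nor $\nu_1,\nu_2$. When studying one line search, we may therefore take $\|d\|=1$. Let

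$$I=\{\alpha\in[0,\bar\alpha)\mid x+\alpha d\in\mathcal L_0\}.$$

**Lemma 3.1** (Curvature on the level set). *If $\|d\|=1$ and $\alpha^j\in I$, then $a\le\ddot h^j\le b$ on $I$.*

*Proof.* If $\bar\alpha=+\infty$, then $\ddot h^j=m^j\in[\nu_1,\nu_2]$. Otherwise $x+\bar\alpha d\in\partial\mathcal C$. For $\alpha\in I$, the numbers $\bar\alpha-\alpha^j$ and $\bar\alpha-\alpha$ are then both at least $\rho$, and they differ by at most $R$. Their ratio thus lies in $[1/\kappa,\kappa]$, and the claim follows from (2.1) and (2.2). □

**Lemma 3.2** (Decrease and step length). *Let $\eta=a/(2b^2)$ and $K=(1+L/a)^J$. For all $k$, we have $x_k\in\mathcal L_0$ and*

$$F(x_k)-F(x_{k+1})\ge\eta\,\sigma_k^2, \tag{3.1}$$

$$\sigma_k+L\|s_k\|\le K\sigma_k. \tag{3.2}$$

*Proof.* By induction, it suffices to prove both inequalities when $x_k\in\mathcal L_0$. They are trivial if $\sigma_k=0$, so let $\|d\|=1$ and $\dot f(0)=-\sigma<0$.

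On the segment between $\alpha^j$ and $\alpha^{j+1}$, convexity of $h^j$ gives

$$f\le h^j\le h^j(\alpha^j)=f(\alpha^j).$$

Hence the values $f(\alpha^j)$ are nonincreasing, and all these segments lie in $I$.

No minimizer $\alpha^{j+1}$ equals $0$. For $j=0$ this follows from $\dot h^0(0)<0$, which also gives $f(\alpha^1)<f(0)$. For $j\ge1$ it follows from $h^j(0)\ge f(0)>f(\alpha^j)=h^j(\alpha^j)$. Thus $\dot h^j(\alpha^{j+1})=0$. The mean value theorem applied to $\dot h^j$, together with Lemma 3.1, now yields

$$a\,|\alpha^{j+1}-\alpha^j|\le|\dot f(\alpha^j)|\le b\,|\alpha^{j+1}-\alpha^j|. \tag{3.3}$$

In particular $\alpha^1\ge\sigma/b$. Taylor's formula for $h^0$ at $\alpha^1$ gives (3.1):

$$f(0)-f(\alpha^J)\ge h^0(0)-h^0(\alpha^1)\ge\frac a2(\alpha^1)^2\ge\eta\sigma^2 .$$

Finally, $|\dot f(\alpha^j)|\le\sigma+L\alpha^j$ by Assumption 1.1, so the left inequality of (3.3) gives

$$\sigma+L\alpha^{j+1}\le(1+L/a)(\sigma+L\alpha^j).$$

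Applying this $J$ times proves (3.2). □

### 3.2. Armijo and Zoutendijk conditions

**Theorem 3.1** (cf. [4, Lem. 3.8, Th. 3.2]). *Under Assumptions 1.1 and 2.1, for any $J\ge1$ and any directions with $g_k^Td_k\le0$, the steps (2.3) satisfy the Zoutendijk condition*

$$\sum_k\sigma_k^2<\infty. \tag{3.4}$$

*They also satisfy the Armijo condition $F(x_{k+1})\le F(x_k)+c_1\alpha_kg_k^Td_k$, with $c_1=\min(1/2,\eta L/K)$.*

*Proof.* Since $F$ is bounded below on the compact set $\mathcal L_0$, summing (3.1) gives (3.4). By (3.2), we have $-\alpha_kg_k^Td_k=\sigma_k\|s_k\|\le K\sigma_k^2/L$, so (3.1) also gives the Armijo condition. □

In particular, $g_k\to0$ whenever $\sigma_k\ge\delta\|g_k\|$ for a fixed $\delta>0$. This covers the Newton-like directions $-B_k^{-1}g_k$, with $B_k$ symmetric positive definite and of bounded condition number.

### 3.3. Convergence of conjugate gradient methods

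Let $d_0=-g_0$ and, for $k\ge1$,

$$p_k=-g_k+\beta_kd_{k-1},\qquad d_k=\begin{cases}p_k&\text{if }g_k^Tp_k\le0,\\-p_k&\text{otherwise.}\end{cases} \tag{3.5}$$

The family considered in [2, 4, 10] is

$$\beta_k=\frac{g_k^Ty_{k-1}}{D_k},\qquad D_k=(1-\mu_k-\omega_k)\|g_{k-1}\|^2-\omega_k\,d_{k-1}^Tg_{k-1}+\mu_k\,d_{k-1}^Ty_{k-1}, \tag{3.6}$$

where $\mu_k,\omega_k\ge0$ and $\mu_k+\omega_k\le1$. The choices $(\mu_k,\omega_k)=(0,0)$, $(0,1)$ and $(1,0)$ give the Polak-Ribière-Polyak (PRP), Liu-Storey (LS) and Hestenes-Stiefel (HS) methods.

We take $\beta_k=0$ when $y_{k-1}=0$. In every other case covered by Theorem 3.2, inequalities (3.9) below show that $D_k>0$. If $g_k^Tp_k=0$, the sign rule of [4] may be read as setting $d_k=0$. This produces the same iterates, since both readings give $\alpha_k=0$ and $\beta_{k+1}=0$.

The line search now enters only through (3.4) and two consequences of (3.2) and Assumption 1.1:

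$$\|y_k\|\le K\sigma_k,\qquad |g_{k+1}^Td_k|\le(\sigma_k+\|y_k\|)\|d_k\|\le K\sigma_k\|d_k\|. \tag{3.7}$$

**Lemma 3.3** (Growth of the directions). *Let $d_k$ be given by (3.5) with arbitrary real $\beta_k$. If $\|g_k\|\ge\varepsilon>0$ for all $k$, then for all large $k$,*

$$(\sigma_k+K\sigma_{k-1})\|d_k\|\ge\varepsilon^2/2. \tag{3.8}$$

*In particular, $\|d_k\|\to\infty$.*

*Proof.* We have $\|\beta_kd_{k-1}\|=\|p_k+g_k\|\le\|d_k\|+G$. Hence, by (3.7),

$$\varepsilon^2\le\|g_k\|^2=-g_k^Tp_k+\beta_kg_k^Td_{k-1}\le\sigma_k\|d_k\|+K\sigma_{k-1}(\|d_k\|+G).$$

Both claims follow, because $\sigma_k\to0$ by (3.4). □

**Assumption 3.1** (Strong convexity). *For some $\lambda>0$,*

$$(\nabla F(x)-\nabla F(x'))^T(x-x')\ge\lambda\|x-x'\|^2,\qquad\forall x,x'\in\mathcal L_0.$$

**Theorem 3.2** (Main theorem, [4, Th. 3.6]). *Let Assumptions 1.1 and 2.1 hold, let $J\ge1$, and define the iterates by (2.3), (3.5) and (3.6). Then $\liminf_{k\to\infty}\|g_k\|=0$ in each of the following cases:*

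1. *$\mu_k=0$ and $\omega_k\in[0,1]$ for all $k$, which includes PRP and LS;*
2. *Assumption 3.1 holds and $(\mu_k,\omega_k)$ is any admissible sequence, which includes HS.*

*Proof.* Suppose instead that $\|g_k\|\ge\varepsilon>0$ for all $k$. Then $\sigma_k\to0$ by (3.4), and $\|d_k\|\to\infty$ by Lemma 3.3.

We claim that $\beta_k\to0$. If $y_k=0$, then $\beta_{k+1}=0$. Otherwise $\sigma_k>0$, and $D_{k+1}/\|y_k\|$ is a convex combination of the three ratios

$$\frac{\|g_k\|^2}{\|y_k\|}\ge\frac{\varepsilon^2}{K\sigma_k},\qquad \frac{-d_k^Tg_k}{\|y_k\|}\ge\frac{\|d_k\|}{K},\qquad \frac{d_k^Ty_k}{\|y_k\|}\ge\frac{\lambda\|d_k\|}{L}. \tag{3.9}$$

The first two bounds come from (3.7). The third ratio occurs only in case 2, where $d_k^Ty_k\ge\lambda\|d_k\|\|s_k\|$ and $\|y_k\|\le L\|s_k\|$. Each lower bound tends to $+\infty$. Since $|\beta_{k+1}|\le G\|y_k\|/D_{k+1}$, the claim follows.

For large $k$, (3.5) therefore gives $\|d_k\|\le G+\frac12\|d_{k-1}\|$. So $(d_k)$ is bounded, which contradicts $\|d_k\|\to\infty$. □

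### 3.4. Other conjugacy formulas

The proof of the main theorem is complete. The same tools also handle the other formulas of [4], namely the nonnegative PRP, Fletcher-Reeves and Dai-Yuan coefficients:

$$\beta_k^{\rm PRP+}=\max(\beta_k^{\rm PRP},0),\qquad\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad\beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}} .$$

The auxiliary sequences $w_k$ below are the classical ones for FR [1] and DY [7].

**Theorem 3.3.** *Let Assumptions 1.1 and 2.1 hold, let $J\ge1$, and define the iterates by (2.3) and (3.5). Then $\liminf_{k\to\infty}\|g_k\|=0$ for PRP+ and FR. The same holds for DY provided its denominators never vanish.*

*Proof.* Since $|\beta_k^{\rm PRP+}|\le|\beta_k^{\rm PRP}|$, the proof of Theorem 3.2 applies to PRP+.

For FR and DY, suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. By (3.4) and (3.8), the sequence $1/\|d_k\|$ is defined and square summable from some index on. For such $k$, the inner product of (3.5) with $p_k/\|p_k\|$ gives

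$$\|d_k\|\le\sigma_k+|\beta_k|\,\|d_{k-1}\|. \tag{3.10}$$

- For FR, put $w_k=\|d_k\|/\|g_k\|^2$. Then $1/w_k\le G^2/\|d_k\|$, and (3.10) gives $w_k\le w_{k-1}+\sigma_k/\varepsilon^2$.
- For DY, we have $g_k^Tp_k=\beta_k(g_k-y_{k-1})^Td_{k-1}=\beta_kg_{k-1}^Td_{k-1}$ for all $k\ge1$. Hence $\sigma_k\|d_k\|=|\beta_k|\sigma_{k-1}\|d_{k-1}\|$, which is positive by induction. Put $w_k=1/\sigma_k$. Dividing (3.10) by $\sigma_k\|d_k\|$ gives $w_k\le w_{k-1}+1/\|d_k\|$.

In both cases $1/w_k$ is square summable, and $w_k-w_{k-1}$ is bounded above by a square summable sequence. By the Cauchy-Schwarz inequality, the latter fact gives $w_k=O(\sqrt k)$. Then $\sum w_k^{-2}=\infty$, a contradiction. □

**Remark.** This result contains [4, Th. 3.7], where the directions are not sign-corrected. That theorem assumes in addition that $\dot f\le\dot h^j$ on $[\alpha^j,\bar\alpha)$ and, for DY, that $F$ is convex near $\mathcal L_0$. Nonvanishing DY denominators are implicit there.

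Under these hypotheses, $\dot f(\alpha^j)\le0$ implies $\alpha^{j+1}\ge\alpha^j$, and hence $\dot f(\alpha^{j+1})\le\dot h^j(\alpha^{j+1})=0$. By induction on $j$, we get $g_k^Td_{k-1}\le0$. All three coefficients are nonnegative, using convexity for DY. Therefore $g_k^Tp_k<0$, and the sign correction in (3.5) never acts.

| Conjugacy formula | Requirement beyond Assumptions 1.1 and 2.1 | Result |
|---|---|---|
| PRP, LS, and (3.6) with $\mu_k=0$ | none | Th. 3.2 |
| HS, and all of (3.6) | Assumption 3.1 | Th. 3.2 |
| PRP+, FR | none | Th. 3.3 |
| DY | nonzero denominators | Th. 3.3 |

*Table 1: Conditions for $\liminf\|g_k\|=0$ with steps (2.3) and directions (3.5).*

## 4. Conclusion

Under Assumptions 1.1 and 2.1, the log-quadratic majorants have uniformly bounded and uniformly positive curvature along every segment that the line search traverses. Each line search therefore decreases $F$ by at least a constant times $\sigma_k^2$, and moves by at most a constant times $\sigma_k$. These two facts are all that the main theorem of [4] needs from the line search.

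The constants obtained here differ from those of [4]. For instance, the argument does not recover the Armijo constant $1/2$ for $J=1$. The convergence theorems do not depend on these values.
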